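\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The maximal density of uncontrollable eigenvalues for retarded systems with a controllable leading pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-input retarded systems in $\R^n$, $n\ge2$, with a delay term $A_1z(t-1)$, where $\det A_1\ne0$ and the pair $(A_1,b)$ is controllable, and with square integrable kernels acting on $z$ and $\dot z$ over $[-h,0]$, $h<1$. We find the least upper bound for the density of uncontrollable eigenvalues, for all $n$ and $h$. It is zero for $h\le1/2$. For every $h>1/2$ it is positive, and its ratio to the density of the whole spectrum tends to one as $n\to\infty$.
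\end{abstract}

\section{Introduction}\label{sec:intro}

Controllability and stabilizability of a linear system are usually tested on its spectrum: no eigenvalue should be out of reach of the control. In infinite dimensions this is an infinite family of conditions, and one looks for a structural assumption that takes care of most of them. For instance, if a system is exactly controllable up to a compact remainder \cite{DO}, or null controllable up to finite-dimensional subspaces \cite{Olive}, then only finitely many eigenvalues can be uncontrollable, and the spectral test is sufficient.

For time-delay systems the absence of uncontrollable eigenvalues is called spectral controllability. In the retarded case it is equivalent to complete stabilizability, that is, stabilizability with every decay rate (see \cite{RSB}). That it implies exact null controllability was proved for one point-wise delay by Jacobs and Langenhop \cite{JL} in dimension two and by Colonius \cite{Colonius} in any dimension. Olbrot and Pandolfi \cite{OP} extended this to a wider class. For neutral systems with distributed delays, Rabah and Sklyar \cite{RS} showed that exact controllability amounts to spectral controllability together with a rank condition on the neutral term. A general equivalence of complete stabilizability and exact null controllability was conjectured in \cite{RSB}.

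In order to approach this conjecture by the method of moments, Barkhayev, Rabah and Sklyar \cite{BRS} considered the systems
\begin{equation}\label{eq:sys}
\dot z(t)=A_1z(t-1)+\int_{-h}^0\big[A_2(\theta)\dot z(t+\theta)+A_3(\theta)z(t+\theta)\big]\dd\theta+bu(t),
\end{equation}
where $z(t)\in\R^n$, $u(t)\in\R$, $0<h<1$, and the entries of $A_2,A_3$ are real functions from $L^2(-h,0)$. The leading pair $(A_1,b)$ is required to be controllable. Throughout the paper we assume that
\begin{equation}\label{eq:rank}
n\ge2,\qquad \rank(b,A_1b,\dots,A_1^{n-1}b)=n,\qquad \det A_1\ne0.
\end{equation}
The last condition is a normalization: it is achieved by a feedback, which does not affect uncontrollable eigenvalues. Under \eqref{eq:rank} the generalized eigenvectors are complete, and the disc $|\lambda|\le R$ contains about $nR/\pi$ eigenvalues.

We ask how much of this spectrum is controllable by virtue of \eqref{eq:rank} alone. If the integral in \eqref{eq:sys} reduces to $A_0z(t)$, then all but finitely many eigenvalues are. Indeed, an uncontrollable $\lambda$ is an eigenvalue of $A_0+wA_1$, where $w=\e^{-\lambda}$ is a root of the Kalman determinant of $(A_0+wA_1,b)$, which is a nonzero polynomial (cf.\ \cite{MT}). The argument of \cite{BRS} treats general kernels as a perturbation that is negligible at high frequencies. We know of no earlier estimate of the uncontrollable spectrum for such kernels.

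In the present paper we answer the question in terms of density. Put $\varepsilon=\max\{2h-1,0\}$, $\nu_r=\lceil r/2\rceil$ and
\begin{equation}\label{eq:D}
D_n(h)=\sum_{r=1}^{n-1}\min\{\nu_r\varepsilon,\,h\}+\sum_{r=1}^{n-2}\min\{\nu_r\varepsilon,\,1-h\}.
\end{equation}
We prove that the disc $|\lambda|\le R$ contains at most $(D_n(h)+o(1))R/\pi$ uncontrollable eigenvalues. The constant is best possible for each pair satisfying \eqref{eq:rank}, and it is attained when $h$ is rational (Theorem~\ref{thm:1}). Thus the uncontrollable part of the spectrum has density zero if $h\le1/2$. If $h>1/2$, then $n-D_n(h)$ stays bounded as $n\to\infty$, so in high dimension nearly the whole spectrum can be uncontrollable. For example,
\[
D_2(h)=\varepsilon,\qquad D_n(h)=\tbinom n2\varepsilon\ \text{ if } n\varepsilon\le1,\qquad D_n(h)=n-4+3h\ \text{ if } n\ge3,\ h\ge\tfrac23 .
\]

The same constant describes the reach of the method of moments (Theorem~\ref{thm:2}). Consider a set of simple eigenvalues on which the derivative of the characteristic function has a polynomial lower bound. After a subset of upper density at most $D_n(h)$ is removed, the remaining modes can be steered to zero simultaneously in finite time. No smaller constant works, even for completely stabilizable systems. In particular, for $h>1/2$ the equivalence stated in \cite[Theorem~2 and Corollary~3]{BRS} cannot hold without further assumptions on the kernels, and it can fail on a positive proportion of the modes. Remark~\ref{rem:gap} indicates the step of the proof that is affected. For $h\le1/2$ and $A_1$ with distinct eigenvalues, we solve the moment problem outside a set of density zero (Corollary~\ref{cor:half}). We make no claim about that exceptional set.

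Both bounds come from the algebra of rectangular pencils in two parameters. For the upper bound we eliminate the parameters and obtain a function of small exponential growth that vanishes at all uncontrollable eigenvalues. For the examples we use the Hilbert--Burch correspondence between pencils and interpolation problems in the plane (see \cite[Sect.~20.4]{Eisenbud} and, for the form closest to ours, \cite{CS}).

Sect.~\ref{sec:pre} fixes the notation and recalls the moment problem. Sect.~\ref{sec:aux} contains four lemmas on eigenvalues and pencils. In Sect.~\ref{sec:main} we prove the two theorems and discuss their consequences.

\section{Preliminaries}\label{sec:pre}

Let $Lf=A_1f(-1)+\int_{-h}^0(A_2f'+A_3f)\dd\theta$. In the space $M_2=\R^n\times L^2(-1,0;\R^n)$ the system \eqref{eq:sys} takes the form $\dot x=\mathcal Ax+\mathcal Bu$, where $\mathcal Bu=(bu,0)$ and
\[
\mathcal A(f(0),f)=(Lf,f'),\qquad f\in W^{1,2}((-1,0);\R^n),
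\]
generates a $C_0$-semigroup \cite{Delfour}. We write $\hat k(\lambda)=\int\e^{\lambda\theta}k(\theta)\dd\theta$ and $\br\lambda=2+|\lambda|$. The letter $a$ stands for positive constants which may change from line to line. Put
\[
\Delta(\lambda)=\lambda I-\e^{-\lambda}A_1-\lambda\hat A_2(\lambda)-\hat A_3(\lambda),\qquad
\chi=\det\Delta,\qquad g=(\adj\Delta)\,b .
\]
The eigenvalues of $\mathcal A$ are the zeros of $\chi$, and we count them with their orders.

\begin{definition}
An eigenvalue $\lambda$ is \emph{uncontrollable} if $\rank(\Delta(\lambda);b)<n$ or, equivalently, $g(\lambda)=0$. By $\Sigma$ we denote the sequence of uncontrollable eigenvalues, each repeated according to the order of vanishing of the vector $g$.
\end{definition}

Since $\Delta g=\chi b$, this order does not exceed the order of the zero of $\chi$.

\begin{definition}
Let a sequence $\Lambda\subset\C$ have $N(R)$ terms in the disc $|\lambda|\le R$. Its \emph{upper density} is $\overline d(\Lambda)=\limsup_{R\to\infty}\pi N(R)/R$. If the limit exists, it is called the \emph{density} $d(\Lambda)$.
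\end{definition}

We use two known results. The system \eqref{eq:sys} is completely stabilizable if and only if $\Sigma$ is empty \cite[Theorem~6]{RSB}. Its generalized eigenvectors are complete in $M_2$ when $\det A_1\neq0$ (\cite[Theorem~4.2]{VY}, \cite[Corollary~1]{BRS}).

In every right half-plane $\Delta(\lambda)/\lambda\to I$ as $\lambda\to\infty$, so such a half-plane contains finitely many eigenvalues. For $\re\lambda\le0$ we have $\e^\lambda\Delta(\lambda)=-A_1+O(\br\lambda\e^{(1-h)\re\lambda})$. Hence the spectrum lies in a \emph{logarithmic region}
\begin{equation}\label{eq:log}
|\re\lambda|\le a\log\br\lambda .
\end{equation}
In any such region $\Delta$ and its derivatives are polynomially bounded. The function $\chi$ is polynomially bounded on the imaginary axis, and its indicator diagram is a real segment of length $n$. By the Cartwright--Levinson theorem \cite[Lecture~17]{Levin} the whole spectrum has density $n$.

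In particular, $\sum\br\lambda^{-2}<\infty$ over the spectrum. The Borel--Cantelli lemma therefore gives the following. If numbers $c_\lambda\in\C$ and unit rows $\ell_\lambda\in\C^n$ are indexed by eigenvalues, then for almost every $y\in\R^n$
\begin{equation}\label{eq:BC}
|c_\lambda-\ell_\lambda y|\ge\br\lambda^{-2}\quad\text{for all but finitely many }\lambda .
\end{equation}

Now let $\lambda$ be a simple eigenvalue and let $\ell_\lambda$ be a unit row with $\ell_\lambda\Delta(\lambda)=0$. The functional
\[
\psi_\lambda(y,\varphi)=\ell_\lambda(y+Lf),\qquad f(\theta)=\int_\theta^0\e^{\lambda(\theta-\vartheta)}\varphi(\vartheta)\dd\vartheta,
\]
annihilates the range of $\lambda I-\mathcal A$, and $\|\psi_\lambda\|\le\br\lambda^a$ by \eqref{eq:log}. For the trajectory issued from $x^0\in M_2$, the mode $\psi_\lambda(x(T))$ vanishes exactly when the \emph{moment equation}
\begin{equation}\label{eq:mom}
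\e^{\lambda T}\psi_\lambda(x^0)+\ell_\lambda b\int_0^T\e^{\lambda t}u(T-t)\dd t=0
\end{equation}
holds (cf.\ \cite[Sect.~3]{BRS}). A control that steers $x^0$ to zero satisfies all these equations.

\begin{definition}
A set $\Lambda$ of simple eigenvalues is \emph{tempered} if $|\chi'(\lambda)|\ge\br\lambda^{-a}$ for all $\lambda\in\Lambda$ and some $a$.
\end{definition}

At a simple eigenvalue $\adj\Delta(\lambda)=x_\lambda\ell_\lambda$ with some column $x_\lambda$. Thus $g(\lambda)=(\ell_\lambda b)x_\lambda$ and $\chi'(\lambda)=\ell_\lambda\Delta'(\lambda)x_\lambda$. It follows that on a tempered set
\begin{equation}\label{eq:gb}
\br\lambda^{-a}|\ell_\lambda b|\le|g(\lambda)|\le\br\lambda^{a}|\ell_\lambda b| .
\end{equation}

Finally, let $E_0=(I_{n-1},0)$ and $E_1=(0,I_{n-1})$; these are $(n-1)\times n$ matrices. Bringing the pair $(-A_1,b)$ to companion form, we may assume that
\[
b=(0,\dots,0,1)^\top,\qquad E_0A_1=-E_1 .
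\]
For an $(n-1)\times n$ matrix $Z$ let $m(Z)$ be the column of its signed maximal minors, defined by $\det\binom Z\ell=\ell\,m(Z)$ for all rows $\ell$. Then $Zm(Z)=0$, and for invertible $U,V$
\begin{equation}\label{eq:minors}
m(UZV)=\det U\,\det V\cdot V^{-1}m(Z).
\end{equation}
In our coordinates $g=m(E_0\Delta)$. For any $c>0$ we can write
\begin{equation}\label{eq:top}
E_0\Delta=(\lambda-c)(E_0-\xi E_1-C),\qquad \xi=\frac{\e^{-\lambda}}{c-\lambda},\qquad
C=\frac{E_0(\lambda\hat A_2+\hat A_3-cI)}{\lambda-c}.
\end{equation}

\section{Counting of eigenvalues and rectangular pencils}\label{sec:aux}

A function $\phi\ge0$ on $\R$ is said to have \emph{mean zero} if $\int_{-R}^R\phi=o(R)$.

\begin{definition}
Let $\omega\ge0$. A function $f$, holomorphic near the half-plane $\re\lambda\le0$, is \emph{$\omega$-admissible} if $|f(\lambda)|\le\br\lambda^a\e^{\omega|\re\lambda|}$ there and $\log(1+|f-1|)$ has mean zero on the lines $\re\lambda=0$ and $\re\lambda=-1$.
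\end{definition}

\begin{lemma}\label{lem:count}
{\rm(i)} If an $\omega$-admissible function vanishes on a part $\Lambda$ of the spectrum, with multiplicities and up to finitely many exceptions, then $\overline d(\Lambda)\le\omega$.

{\rm(ii)} The eigenvalues with $|\re\lambda|\le\frac12\log|\lambda|$ have density zero.
\end{lemma}

\begin{proof}
We discard the exceptional points and the finitely many eigenvalues with $\re\lambda>-2$. The Green function of the left half-plane at the points $-1+is$ and $\lambda$ equals
\[
B_\lambda(s)=\frac12\log\Big(1+\frac{4|\re\lambda|}{(|\re\lambda|-1)^2+(s-\im\lambda)^2}\Big),
\qquad\text{and}\qquad\int_\R B_\lambda(s)\dd s=2\pi .
\]
Put $B_\Lambda=\sum_{\lambda\in\Lambda}B_\lambda$. Let $f$ be $\omega$-admissible and vanish on $\Lambda$. The Poisson--Jensen inequality for the bounded function $f(\lambda)\e^{\omega\lambda}(1-\lambda)^{-a}$ gives
\begin{equation}\label{eq:PJ}
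B_\Lambda(s)\le\omega-\log|f(-1+is)|+\frac1\pi\int_\R\frac{\log^+|f(is')|}{1+(s-s')^2}\dd s' .
\end{equation}
First take $f=\chi/(\lambda-1)^n$, which is $n$-admissible and tends to $1$ along vertical lines. Then \eqref{eq:PJ} shows that $B_\Lambda(s)$ is bounded for large $|s|$, and by Harnack's inequality it is bounded on $\R$. This holds for every part $\Lambda$ of the spectrum.

(i) Now let $f$ be the given function. The function $\phi(s)=\log^+|f(is)|$ has mean zero. So does the last term in \eqref{eq:PJ}, since its integral over $[-R,R]$ is at most
\[
\int_{-2R}^{2R}\phi(s)\dd s+3R\int_{|s|>2R}\phi(s)s^{-2}\dd s=o(R).
\]
Hence for each $\delta>0$ we have $B_\Lambda\le\omega+\delta$ on $[-R,R]$ outside a set of measure $o(R)$. As $B_\Lambda$ is bounded, we get $\int_{-R}^RB_\Lambda\le2\omega R+o(R)$.

On the other hand, $B_\lambda(s)\le2|\re\lambda|(s-\im\lambda)^{-2}$. By \eqref{eq:log}, the integral of $B_\lambda$ over $|s|\le(1+\delta)R$ is $2\pi-o(1)$, uniformly in $|\lambda|\le R$. Thus
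\[
(2\pi-o(1))N(R)\le2\omega(1+\delta)R+o(R),
\]
and it remains to let $\delta\to0$.

(ii) At a large eigenvalue of this kind $\e^{-\lambda}/\lambda$ and $\hat A_3(\lambda)/\lambda$ are small, so $\|\hat A_2(\lambda)\|\ge1/2$. By Plancherel's theorem the integral of $\|\hat A_2\|^2$ over the strip $-\frac12\log R-1\le\re\lambda\le0$ is $O(R^h)$. By subharmonicity, the eigenvalues in question with $|\lambda|\le R$ meet only $O(R^h)$ squares of the unit grid. If $s$ is the ordinate of the centre of one of these squares, then $B_\lambda(s)\ge{\rm const}/\log R$ for each eigenvalue in that square. Since $B_\Lambda$ is bounded, the square contains $O(\log R)$ eigenvalues. The total is $O(R^h\log R)=o(R)$.
\end{proof}

For scalar variables $v,w$ and an $(n-1)\times n$ matrix $\Gamma$ we put
\[
G=(G_0,\dots,G_{n-1})^\top=m(vE_0-wE_1-\Gamma).
\]
The polynomials $G_k$ are homogeneous of degree $n-1$ in $(v,w,\Gamma)$, and $G_k(v,w,0)=v^kw^{n-1-k}$. Every monomial in $v,w$ of degree at least $n-1$ is divisible by one of these leading terms. Successive division therefore yields
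\begin{equation}\label{eq:div}
v^kw^l=\sum_{j=0}^{n-1}q_j(v,w,\Gamma)\,G_j+\sum_{k'+l'\le n-2}\pi_{k'l'}(\Gamma)\,v^{k'}w^{l'},
\end{equation}
where $q_j$ are polynomials and $\pi_{k'l'}$ is a homogeneous polynomial of degree $k+l-k'-l'$.

\begin{lemma}\label{lem:Q}
There is a $D_n(h)$-admissible function of the form $Q=q\,g$, where the row $q$ is holomorphic for $\re\lambda<1$ and polynomially bounded in the left half of every logarithmic region.
\end{lemma}

\begin{proof}
Take $c=1$ in \eqref{eq:top} and put $X=\e^{-\lambda/2}(1-\lambda)^{-1/2}$ and $\Gamma=C/X$. Then $X^2=\xi$ and
\begin{equation}\label{eq:gG}
g=\big((\lambda-1)X\big)^{n-1}G(X^{-1},X,\Gamma).
\end{equation}
For $\re\lambda\le0$ we have
\begin{equation}\label{eq:growth}
|X|\le\e^{|\re\lambda|/2},\qquad\|\Gamma\|\le{\rm const}\cdot\br\lambda^{1/2}\e^{\varepsilon|\re\lambda|/2}.
\end{equation}
On the lines $\re\lambda=0$ and $\re\lambda=-1$ the function $X$ tends to zero, $C$ is square integrable, and $\|\Gamma\|^2\le{\rm const}\cdot\br\lambda\|C\|^2$. By dominated convergence $\|\Gamma\|^2$ has mean zero on these lines, and then so does $\|\Gamma\|$.

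We now write down linear relations between the $2n-3$ quantities $X^j$, $|j|\le n-2$. Given $j$, put $r=n-1-|j|$ and apply \eqref{eq:div} to the monomial with $l-k=j$ and $k+l=|j|+2\nu_r\ge n-1$. Substituting $v=X^{-1}$, $w=X$, we obtain, modulo the components of $G$,
\begin{equation}\label{eq:I}
X^j\equiv\sum_{|j'|\le n-2}W_{jj'}(\Gamma)X^{j'},\qquad W_{jj'}(0)=0,\qquad\deg W_{jj'}\le2\nu_r+|j|-|j'| .
\end{equation}
To this relation we assign the weight $\nu_r\varepsilon$. For $j>2-n$ there is also the relation
\begin{equation}\label{eq:II}
X^j=X\cdot X^{j-1},
\end{equation}
whose only coefficient is $W_{j,j-1}=X$. To it we assign the weight $(1+\varepsilon)/2$ if $j\le0$, and $(1-\varepsilon)/2$ if $j\ge1$.

For each $j$ we select a relation of least weight and call this weight $\omega_j$. The indices $j\le0$ correspond to $r=1,\dots,n-1$, and the indices $j\ge1$ to $r=1,\dots,n-2$. If $h\le1/2$, all $\omega_j$ vanish. If $h>1/2$, the weights of \eqref{eq:II} are $h$ and $1-h$, and for $j=2-n$ the only available weight is $\varepsilon=\min\{\varepsilon,h\}$. In both cases $\sum_j\omega_j=D_n(h)$.

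Let $W$ be the matrix of the selected relations and let $Q=\det(I-W)$. By \eqref{eq:growth},
\[
|(I-W)_{jj'}|\le\br\lambda^a\exp\Big[\Big(\omega_j+\frac\varepsilon2\big(|j|-|j'|\big)\Big)|\re\lambda|\Big].
\]
In each term of the determinant the differences $|j|-|j'|$ add up to zero. Hence $|Q|\le\br\lambda^a\e^{D_n(h)|\re\lambda|}$. Moreover, $Q$ is a polynomial in $(X,\Gamma)$ with constant term $1$, so $\log(1+|Q-1|)\le{\rm const}\cdot(|X|+\|\Gamma\|)$. Thus $Q$ is $D_n(h)$-admissible.

The matrix $I-W$ maps the column $(X^j)$ to a column of combinations of $G_0,\dots,G_{n-1}$. We multiply by $\adj(I-W)$ and take the entry with $j=0$. This expresses $Q$ as a combination of the $G_k$ with coefficients polynomial in $X^{\pm1}$ and $\Gamma$. By \eqref{eq:gG} it has the required form.
\end{proof}

The next lemma produces pencils that lose rank at prescribed points. Its proof combines the removal of lines used by Radon \cite{Radon} with the Hilbert--Burch argument (cf.\ \cite{CS}). The multiplicities $\nu_r$ are chosen to match Lemma~\ref{lem:Q}.

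For $\alpha\in\C^{n-1}$ and $\beta\in\C^{n-2}$ let $J_{\alpha,\beta}$ be the ideal of polynomials $f(v,w)$ such that
\begin{equation}\label{eq:ideal}
\begin{array}{ll}
w^{\nu_r}-\alpha_r\ \text{ divides }\ f(r,w), & r=1,\dots,n-1,\\[2pt]
v^{\nu_r}-\beta_r\ \text{ divides }\ f(v,r), & r=1,\dots,n-2.
\end{array}
\end{equation}

\begin{lemma}\label{lem:HB}
For small $(\alpha,\beta)$ the ideal $J_{\alpha,\beta}$ contains no nonzero polynomial of degree at most $n-2$. There is a matrix $\Gamma(\alpha,\beta)$, holomorphic near the origin and real for real arguments, such that all $G_k(\cdot,\cdot,\Gamma(\alpha,\beta))$ belong to $J_{\alpha,\beta}$.
\end{lemma}

\begin{proof}
Equating the remainders in \eqref{eq:ideal} to zero gives $\sum_{r\le n-1}\nu_r+\sum_{r\le n-2}\nu_r=\binom n2$ linear conditions on $f$. Their coefficients are real polynomials in $(\alpha,\beta)$. The space of polynomials of degree at most $n-2$ also has dimension $\binom n2$, so it suffices to prove the first assertion for $\alpha=0$, $\beta=0$.

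We do so by induction, allowing arbitrary distinct nonzero nodes in each line of \eqref{eq:ideal}. Let $f\in J_{0,0}$ and $\deg f\le n-2$. The polynomial $f(v,0)$ has $n-1$ roots, so $f=wf_1$. The polynomial $f_1(0,w)$ has $n-2$ roots and degree at most $n-3$, so $f=vwf_2$. If $n\le3$, this forces $f=0$. Otherwise $\deg f_2\le n-4$. Since $\nu_r-1=\nu_{r-2}$, the polynomial $f_2$ satisfies the conditions corresponding to $n-2$ at the nodes with $r\ge3$. Hence $f_2=0$.

It follows that for small $(\alpha,\beta)$ the ideal contains unique polynomials
\[
\tilde G_k=v^kw^{n-1-k}+(\text{terms of degree at most }n-2),\qquad k=0,\dots,n-1.
\]
Their coefficients are holomorphic in $(\alpha,\beta)$ and real for real arguments. They span the elements of $J_{\alpha,\beta}$ of degree at most $n-1$. Each polynomial $v\tilde G_{k-1}-w\tilde G_k$ is such an element. This defines a matrix $\Gamma=\Gamma(\alpha,\beta)$ with $(vE_0-wE_1-\Gamma)\tilde G=0$.

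The kernel of this pencil over the field $\C(v,w)$ is spanned by $G$, so $\tilde G_0G_{n-1}=\tilde G_{n-1}G_0$. The polynomials $\tilde G_0$ and $\tilde G_{n-1}$ are coprime, because their leading forms are. Hence $\tilde G_0$ divides $G_0$. These two polynomials have the same leading form, so $\tilde G_0=G_0$ and $\tilde G=G$.
\end{proof}

The kernels obtained from Lemma~\ref{lem:HB} will have a tail on the half-line $\theta>0$, which is not allowed in \eqref{eq:sys}. We show that a small tail can be removed without changing the rank at any point of the left half-plane.

For $\varrho\ge0$ let $\mathcal W_\varrho$ be the space of functions $\hat k$, considered for $\re\lambda\le0$, where $k\in L^1\cap L^2(-\varrho,\infty)$ is real. The norm is $\|k\|_{L^1}+\|k\|_{L^2}$. Then $\mathcal W_0$ is a Banach algebra and $\mathcal W_h$ is a Banach module over it. We use the same notation for matrices.

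\begin{lemma}\label{lem:cut}
Let $C\in\mathcal W_h$ be an $(n-1)\times n$ matrix of sufficiently small norm. Then there are square matrices $U,V$, with $U-I$ and $V-I$ small in $\mathcal W_0$, and a real matrix kernel $k\in L^2(-h,0)$ such that
\[
U(\lambda)\big(E_0-\xi E_1-C(\lambda)\big)V(\lambda)=E_0-\xi E_1-\hat k(\lambda),\qquad\re\lambda\le0,\ \xi\in\C .
\]
\end{lemma}

\begin{proof}
We use the classical fact that the pair $(E_0,E_1)$ has an open orbit under strict equivalence (see \cite{DE}). To verify it, note that the derivative of $(U,V)\mapsto(UE_0V,UE_1V)$ at $(I,I)$ is
\[
(Y,Z)\mapsto(YE_0+E_0Z,\ YE_1+E_1Z).
\]
If both components vanish, then $Z_{ij}=Z_{i+1,j+1}=-Y_{ij}$ and $Z_{in}=Z_{i+1,1}=0$ for $1\le i,j\le n-1$. So $Z$ is a scalar matrix and the kernel is one-dimensional. Since $(n-1)^2+n^2-1=2n(n-1)$, the derivative is onto. Hence there are real analytic functions $U(F)$, $V(F)$ of a small matrix $F$, equal to $I$ at $F=0$, such that
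\[
U(F)(E_0-F)V(F)=E_0,\qquad U(F)E_1V(F)=E_1 .
\]
Their power series converge for small $F\in\mathcal W_0$, and then
\[
U(F)(E_0-\xi E_1-C)V(F)=E_0-\xi E_1-U(F)(C-F)V(F).
\]
Let $\Pi:\mathcal W_h\to\mathcal W_0$ restrict kernels to $(0,\infty)$. It remains to solve the equation
\[
\Pi\big[U(F)(C-F)V(F)\big]=0
\]
for $F\in\mathcal W_0$. The left-hand side is analytic in $(F,C)$ and vanishes at the origin, where its derivative in $F$ is minus the identity. The implicit function theorem gives a small solution.
\end{proof}

\section{The main results}\label{sec:main}

\begin{theorem}\label{thm:1}
Let the pair $(A_1,b)$ satisfy \eqref{eq:rank} and let $0<h<1$. Then
\[
\overline d(\Sigma)\le D_n(h)
\]
for all kernels $A_2,A_3\in L^2(-h,0)$. If $h$ is rational, there are kernels with $d(\Sigma)=D_n(h)$. For every $h$ the supremum of $\overline d(\Sigma)$ over all kernels equals $D_n(h)$.
\end{theorem}

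\begin{proof}
The inequality follows from Lemma~\ref{lem:Q} and Lemma~\ref{lem:count}(i). This settles the case $h\le1/2$. The function $D_n$ is continuous, and the class of kernels grows with $h$. So it remains to construct an extremal system for $h=H/K>1/2$, where we take the integers $H$ and $K$ even. We do this in four steps.

{\em Step 1.} Let $\gamma\in(1/2,h)$ and $c>2$; they will be fixed below. For $\re\lambda<1$ put $p=c-\lambda$ and, with principal values of the powers,
\[
v=\e^{h\lambda}p^\gamma,\qquad w=v\xi=\e^{(h-1)\lambda}p^{\gamma-1},\qquad
\zeta_1=\e^{\lambda/K}p^{\gamma/H},\qquad\zeta_2=\e^{\lambda/K}p^{(1-\gamma)/(K-H)} .
\]
These functions are related by
\begin{equation}\label{eq:vw}
v=\zeta_1^H,\quad w=\zeta_1^{H-K}p^{-(h-\gamma)/h};\qquad\quad
w=\zeta_2^{H-K},\quad v=\zeta_2^{H}p^{-(h-\gamma)/(1-h)} .
\end{equation}

For $r=1,\dots,n-1$ choose a set $S_r$ of $\min\{\nu_r(2H-K),H\}$ roots of the equation $\zeta^H=r$. For $r=1,\dots,n-2$ choose a set $\tilde S_r$ of $\min\{\nu_r(2H-K),K-H\}$ roots of the equation $\zeta^{H-K}=r$. All these cardinalities are even, so we can take the sets symmetric about the real axis. The sum of the cardinalities is $KD_n(h)$.

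Let $P_r$ be the polynomial of degree less than $|S_r|$ that equals $\zeta^{\nu_r(H-K)}$ on $S_r$. Let $\tilde P_r$ be the polynomial of degree less than $|\tilde S_r|$ that equals $\zeta^{\nu_rH}$ on $\tilde S_r$. Both are real and independent of $\gamma$ and $c$. Define
\[
\alpha_r(\lambda)=p^{-\nu_r(h-\gamma)/h}P_r(\zeta_1),\qquad
\beta_r(\lambda)=p^{-\nu_r(h-\gamma)/(1-h)}\tilde P_r(\zeta_2).
\]
By \eqref{eq:vw},
\begin{equation}\label{eq:hit}
\zeta_1\in S_r\ \Longrightarrow\ v=r,\ w^{\nu_r}=\alpha_r;\qquad\quad
\zeta_2\in\tilde S_r\ \Longrightarrow\ w=r,\ v^{\nu_r}=\beta_r .
\end{equation}

The functions $\alpha_r$ and $\beta_r$ are linear combinations of terms $\e^{j\lambda/K}p^{\delta}$ with $0\le j<\nu_r(2H-K)$. For $\gamma=1/2$ the exponent $\delta$ would be, respectively,
\[
\frac{j-\nu_r(2H-K)}{2H}<0\qquad\text{and}\qquad\frac{j-\nu_r(2H-K)}{2(K-H)}<0 .
\]
We fix $\gamma>1/2$ so close to $1/2$ that all the exponents remain negative. Then $\alpha_r$ and $\beta_r$ tend to zero as $c\to\infty$, uniformly in the half-plane $\re\lambda<1$.

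{\em Step 2.} For large $c$, Lemma~\ref{lem:HB} allows us to put
\[
C(\lambda)=v^{-1}\,\Gamma(\alpha(\lambda),\beta(\lambda)).
\]
The function $\e^{h\lambda}C=p^{-\gamma}\Gamma$ is real on the real axis. It belongs to the Hardy space $H^2$ of the half-plane $\re\lambda<1$, with norm $O(c^{1/2-\gamma})$. By the Paley--Wiener theorem, $C$ is the transform of a real kernel on $(-h,\infty)$ whose product with $\e^{\theta}$ has $L^2$-norm $O(c^{1/2-\gamma})$. Therefore $C\to0$ in $\mathcal W_h$.

We fix $c$ so large that Lemma~\ref{lem:cut} applies and gives $U,V$ that are bounded together with their inverses. Let $k$ be the kernel from that lemma. The function $\phi(\theta)=1+\theta/h$ on $[-h,0]$ satisfies $\lambda\hat\phi+\widehat{\phi'}=1$. For a real row $\kappa$, to be chosen in Step~4, we define
\[
A_2=\begin{pmatrix}k+c\phi E_0\\ \phi\kappa\end{pmatrix},\qquad
A_3=\begin{pmatrix}-ck+c\phi'E_0\\ \phi'\kappa\end{pmatrix}.
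\]
For this system $E_0\Delta=(\lambda-c)(E_0-\xi E_1-\hat k)$. By Lemma~\ref{lem:cut} and \eqref{eq:minors},
\begin{equation}\label{eq:gex}
g=\Big(\frac{\lambda-c}{v}\Big)^{n-1}\det U\,\det V\cdot V^{-1}\,G\big(v,w,\Gamma(\alpha,\beta)\big),\qquad\re\lambda\le0 .
\end{equation}
It follows from \eqref{eq:ideal}, \eqref{eq:hit} and Lemma~\ref{lem:HB} that $g$ vanishes at every point of the left half-plane where $\zeta_1\in S_r$ or $\zeta_2\in\tilde S_r$.

{\em Step 3.} We count these points. For $j=1,2$ the equation $\zeta_j(\lambda)=\zeta$ means that
\[
\lambda+\rho_j\log(c-\lambda)=K\log\zeta+2\pi iKl,\quad l\in\mathbb Z,
\qquad\text{where}\quad\rho_1=\frac\gamma h<1<\rho_2=\frac{1-\gamma}{1-h}.
\]
For each large $|l|$ the contraction principle gives a solution
\begin{equation}\label{eq:chain}
\lambda=2\pi iKl-\rho_j\log|l|+O(1).
\end{equation}
So each element of each set $S_r$ or $\tilde S_r$ produces a chain of density $1/K$. Two chains with the same $j$ are disjoint, since $\zeta_j$ takes different values on them. Two chains with different $j$ have finitely many common points, since $\rho_1\ne\rho_2$. The union $\Lambda$ of all the chains is contained in $\Sigma$ and has density $D_n(h)$. Together with the upper bound this gives $d(\Sigma)=D_n(h)$.

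{\em Step 4.} For later use we show that $\kappa$ can be chosen so that $\Lambda$ is tempered, after finitely many points are discarded. The polynomial
\[
\Phi(v,w)=\prod_{r=1}^{n-1}(v-r)\prod_{r=1}^{n-2}(w-r)
\]
belongs to every ideal $J_{\alpha,\beta}$. Divide it as in \eqref{eq:div}. The remainder lies in $J_{\alpha,\beta}$ and has degree at most $n-2$, so it is zero. Thus $\Phi=\sum q_jG_j$, where the $q_j$ are fixed polynomials in $(v,w,\Gamma)$.

Along a chain with $j=1$ we have $v=r$, $w\to0$ and $v'\to rh$. Along a chain with $j=2$ we have $w=r$, $v\to0$ and $w'\to r(h-1)$. In both cases the derivative of $\Phi(v(\lambda),w(\lambda))$ has a nonzero limit, while the $q_j$ stay bounded. Hence the derivative of $G$ with respect to $\lambda$ is bounded away from zero at large points of $\Lambda$. By \eqref{eq:gex} the same is true of $g'$.

The last row of $\Delta$ has the form $\eta(\lambda)-\kappa$, where $\eta$ does not depend on $\kappa$. Neither does $g$, and $\chi=(\eta-\kappa)g$. So $\chi'=(\eta-\kappa)g'$ on $\Lambda$, and by \eqref{eq:BC} almost every $\kappa$ is suitable.
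\end{proof}

We now turn to the moment problem. An eigenvalue may be controllable and yet so weakly coupled to the input that this is of no use in finite time. On tempered sets such eigenvalues obey the same sharp bound.

\begin{theorem}\label{thm:2}
Let the pair $(A_1,b)$ satisfy \eqref{eq:rank} and let $0<h<1$.

{\rm(i)} Let $\Lambda$ be a tempered set of eigenvalues of a system \eqref{eq:sys}. There are $T>0$ and a subset $\Lambda_0\subset\Lambda$ with $\overline d(\Lambda_0)\le D_n(h)$ such that, for every $x^0\in M_2$, some control $u\in L^2(0,T)$ satisfies \eqref{eq:mom} for all $\lambda\in\Lambda\setminus\Lambda_0$.

{\rm(ii)} If $h>1/2$ is rational, there is a completely stabilizable system \eqref{eq:sys} with a tempered set $\Lambda$ of density $D_n(h)$ that has the following property. For almost every $y\in\R^n$ and $x^0=(y,0)$, whatever $T>0$ and $u\in L^2(0,T)$ are taken, \eqref{eq:mom} holds for only finitely many $\lambda\in\Lambda$.

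Consequently, the constant $D_n(h)$ in {\rm(i)} cannot be decreased for any $h$.
\end{theorem}

\begin{proof}
Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii). The last assertion then follows from the continuity of $D_n$.

{\em Step 1.} We may enlarge $\Lambda$ so that it is symmetric about the real axis. Let $P$ be a polynomial of degree $n$ for which $\chi/P$ is entire. We remove from $\Lambda$ the roots of $P$, their conjugates and the points with $\re\lambda>-2$; this finite set goes into $\Lambda_0$.

The entire function $\Theta=\e^{n\lambda}\chi/P$ satisfies $|\Theta(\lambda)|\le{\rm const}\cdot\max\{1,\e^{n\re\lambda}\}$. By \eqref{eq:log} and temperedness, $|\Theta'(\mu)|\ge\br\mu^{-a}$ for $\mu\in\Lambda$. The Paley--Wiener theorem gives functions $f_\mu\in L^2(0,n)$ with
\[
\hat f_\mu(\lambda)=\frac{\Theta(\lambda)}{\Theta'(\mu)(\lambda-\mu)},\qquad\|f_\mu\|\le\br\mu^a .
\]
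They are biorthogonal to the exponentials: $\hat f_\mu(\lambda)=\delta_{\lambda\mu}$ for $\lambda,\mu\in\Lambda$.

{\em Step 2.} Let $Q$ be the function from Lemma~\ref{lem:Q}, and put
\[
\Lambda_1=\{\mu\in\Lambda:\ |\ell_\mu b|<\br\mu^{-M}\}.
\]
By \eqref{eq:gb} we have $|Q(\mu)|\le\br\mu^{a-M}$ on $\Lambda_1$, with $a$ independent of $M$. Fix $M$ so large that the series $f=\sum_{\mu\in\Lambda_1}Q(\mu)f_\mu$ converges absolutely in $L^2(0,n)$. The function $\hat f$ is bounded in the left half-plane and tends to zero along vertical lines. Hence $Q-\hat f$ is $D_n(h)$-admissible. It vanishes on $\Lambda_1$, so $\overline d(\Lambda_1)\le D_n(h)$ by Lemma~\ref{lem:count}(i).

We add to $\Lambda_0$ the set $\Lambda_1$ and all points of $\Lambda$ with $|\re\mu|\le\frac12\log|\mu|$. By Lemma~\ref{lem:count}(ii), $\overline d(\Lambda_0)\le D_n(h)$. At the remaining points $|\e^{\mu T}|\le|\mu|^{-T/2}$. So for a sufficiently large $T\ge n$, independent of $x^0$, the series
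\[
u(T-t)=-\sum_{\mu\in\Lambda\setminus\Lambda_0}\frac{\e^{\mu T}\psi_\mu(x^0)}{\ell_\mu b}\,f_\mu(t)
\]
converges in $L^2(0,T)$ and solves \eqref{eq:mom} on $\Lambda\setminus\Lambda_0$. This set is symmetric, so the real part of $u$ is a solution too.

{\em Step 3.} We start from the system and the tempered set constructed in Theorem~\ref{thm:1}, and remove all uncontrollable eigenvalues by a smooth perturbation. Choose real functions $\varphi_1,\varphi_2\in C_0^\infty(-h,0)$ whose transforms have no common zero. For example, take $\int\varphi_1\ne0$ and $\varphi_2(\theta)=\varphi_1(\theta/\varrho)$, where $\varrho\in(0,1)$ is not a ratio of two zeros of $\hat\varphi_1$. For a tuple $Y=(Y_1,\dots,Y_4)$ of real $n\times n$ matrices consider the kernels
\[
A_2+\varphi_1Y_1+\varphi_2Y_2,\qquad A_3+\varphi_1Y_3+\varphi_2Y_4,
\]
and denote the corresponding functions by $\Delta_Y$, $\chi_Y$, $g_Y$.

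For non-real $\lambda$ the affine map $Y\mapsto E_0\Delta_Y(\lambda)$ is onto the space of complex $(n-1)\times n$ matrices. In that space the matrices of rank less than $n-1$ form finitely many manifolds of real codimension at least $4$. The same is therefore true of the pairs $(\lambda,Y)$ with $\lambda\notin\R$ and $g_Y(\lambda)=0$. Since $\lambda$ has two real dimensions, the projection of this set to the space of tuples $Y$ has measure zero.

For real $\lambda$ the map is onto the space of real matrices, the codimension is at least $2$, and $\lambda$ has one dimension, so the conclusion is the same. Thus we can fix $Y$ such that $g_Y$ has no zeros. The perturbed system is completely stabilizable.

{\em Step 4.} Let us call a quantity \emph{negligible} if it is $O(\br\lambda^{-M})$ for every $M$. Integration by parts shows that $\hat\varphi_1$ and $\hat\varphi_2$ are negligible in every logarithmic region. So are $\chi_Y-\chi$ and $g_Y-g$, together with their derivatives.

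Let $\mu$ belong to the tempered set of the unperturbed system. Then $|\chi'(\mu)|\ge\br\mu^{-a}$, and $|\chi''|\le\br\mu^a$ in the unit disc about $\mu$. For $M>2a$ this gives
\[
|\chi(\lambda)|\ge\tfrac12\br\mu^{-a}|\lambda-\mu|\qquad\text{whenever }|\lambda-\mu|\le\br\mu^{-M}.
\]
In particular, for large $M$ these discs are pairwise disjoint. By Rouch\'e's theorem each of them, with finitely many exceptions, contains exactly one zero $\lambda_\mu$ of $\chi_Y$. As $M$ is arbitrary, $\lambda_\mu-\mu$ is negligible. Hence the points $\lambda_\mu$ form a tempered set $\Lambda$ of the perturbed system, and $d(\Lambda)=D_n(h)$.

Since $g(\mu)=0$, the vector $g_Y$ is negligible on $\Lambda$. By \eqref{eq:gb} so is $\ell_\lambda b$. For $x^0=(y,0)$ the equation \eqref{eq:mom} reads
\[
\ell_\lambda y=-\ell_\lambda b\int_0^T\e^{-\lambda t}u(t)\dd t .
\]
For any fixed $T$ and $u$ the integral is polynomially bounded on $\Lambda$, so the right-hand side is negligible. By \eqref{eq:BC}, for almost every $y$ we have $|\ell_\lambda y|\ge\br\lambda^{-2}$ at all but finitely many points. Therefore the equation holds only finitely often.
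\end{proof}

The principle behind Step~4, that almost common zeros of entire functions obstruct solvability just as common zeros do, is classical; see \cite{Hormander}.

\begin{corollary}\label{cor:half}
Let \eqref{eq:rank} hold and let the eigenvalues of $A_1$ be distinct. If $h\le1/2$, then for any kernels there are a time $T$ and a set of simple eigenvalues of full density $n$ on which the equations \eqref{eq:mom} can be solved simultaneously for every $x^0\in M_2$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:2}(i) it suffices to find a tempered set of density $n$. The zeros $\mu$ of the function $f_0=\det(I-\lambda^{-1}\e^{-\lambda}A_1)$ have density $n$ and satisfy $\re\mu=-\log|\mu|+O(1)$. Since the eigenvalues of $A_1$ are distinct, the large zeros are simple and are the centres of disjoint discs of a fixed radius $2\delta$. For small $\delta$, the function $|f_0|$ is bounded away from zero on the circles $|\lambda-\mu|=\delta$.

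By Plancherel's theorem and dominated convergence, the integral of $\|\hat A_2\|^2$ over the line $\re\lambda=-s$ is $o(\e^{s})$ as $s\to+\infty$. So its integral over the union of the discs with $|\mu|\le R$ is $o(R)$. By subharmonicity, $\|\hat A_2\|$ is smaller than any prescribed constant on all but $o(R)$ of the discs $|\lambda-\mu|\le\delta$ with $|\mu|\le R$. Also $\hat A_3/\lambda\to0$ on these discs.

By Rouch\'e's theorem all but $o(R)$ of the discs contain exactly one zero $\lambda_\mu$ of $f=\chi/\lambda^n$, and $|f|$ is bounded away from zero on their boundaries. The minimum modulus principle for $f/(\lambda-\lambda_\mu)$ then shows that $|f'(\lambda_\mu)|$ is bounded away from zero.
\end{proof}

\begin{remark}\label{rem:gap}
The systems of Theorem~\ref{thm:2}(ii) satisfy all the hypotheses of \cite[Theorem~2]{BRS}. They are spectrally controllable and their generalized eigenvectors are complete, yet they are not exactly null controllable in any time. So they also contradict the conjecture of \cite{RSB}.

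Step~2 of the proof in \cite{BRS} places the large eigenvalues near the zeros of $\det(\lambda I-\e^{-\lambda}A_1)$, that is, along the curve $\re\lambda=-\log|\lambda|+O(1)$. For $h\le1/2$ the proof of Corollary~\ref{cor:half} confirms this up to a set of density zero. For $h>1/2$, by \eqref{eq:chain}, a positive proportion of the spectrum may lie along curves with slopes other than $1$. This is caused by the term $\lambda\hat A_2(\lambda)$, which need not be small compared with $\lambda I$ and $\e^{-\lambda}A_1$.
\end{remark}

\begin{remark}
The threshold $h=1/2$ is easiest to see for $n=2$. Write $C=(C_0,C_1)$ in \eqref{eq:top}. At an uncontrollable eigenvalue $C_0=1$ and $C_1=-\xi$, and Lemma~\ref{lem:Q} gives
\[
Q=1+(1-\lambda)\e^{\lambda}C_0C_1 .
\]
The product $C_0C_1$ is integrable on vertical lines, which is just enough to keep $Q$ close to $1$ in the mean. In the left half-plane this product grows at most like $\e^{2h|\re\lambda|}$, and the factor $\e^\lambda$ lowers the exponent to $2h-1$.
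\end{remark}

\begin{thebibliography}{99}

\bibitem{BRS}
Barkhayev, P., Rabah, R., Sklyar, G.: Conditions of exact null controllability and the problem of complete stabilizability for time-delay systems. arXiv:1912.00878 (2019)

\bibitem{CS}
Carnicer, J., Sauer, T.: Observations on interpolation by total degree polynomials in two variables. arXiv:1610.01850 (2016)

\bibitem{Colonius}
Colonius, F.: On approximate and exact null controllability of delay systems. Systems Control Lett., \textbf{5(3)}, 209--211 (1984)

\bibitem{Delfour}
Delfour, M.C.: The largest class of hereditary systems defining a $C_0$ semigroup on the product space. Canadian J. Math., \textbf{32(4)}, 969--978 (1980)

\bibitem{DE}
Demmel, J.W., Edelman, A.: The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms. Linear Algebra Appl., \textbf{230}, 61--87 (1995)

\bibitem{DO}
Duprez, M., Olive, G.: Compact perturbations of controlled systems. Math. Control Relat. Fields, \textbf{8(2)}, 397--410 (2018)

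\bibitem{Eisenbud}
Eisenbud, D.: Commutative algebra with a view toward algebraic geometry. Volume 150 of Graduate Texts in Mathematics. Springer, New York (1995)

\bibitem{Hormander}
H\"ormander, L.: Generators for some rings of analytic functions. Bull. Amer. Math. Soc., \textbf{73}, 943--949 (1967)

\bibitem{JL}
Jacobs, M., Langenhop, C.E.: Criteria for function space controllability of linear neutral systems. SIAM J. Control Optim., \textbf{14(6)}, 1009--1048 (1976)

\bibitem{Levin}
Levin, B.Ya.: Lectures on entire functions. Volume 150 of Translations of Mathematical Monographs. American Mathematical Society, Providence, RI (1996)

\bibitem{MT}
Manitius, A., Triggiani, R.: Function space controllability of linear retarded systems: a derivation from abstract operator conditions. SIAM J. Control Optim., \textbf{16(4)}, 599--645 (1978)

\bibitem{OP}
Olbrot, A.W., Pandolfi, L.: Null controllability of a class of functional-differential systems. Internat. J. Control, \textbf{47(1)}, 193--208 (1988)

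\bibitem{Olive}
Olive, G.: Compactness-uniqueness method for null controllability. arXiv:2611.14790 (2026)

\bibitem{RS}
Rabah, R., Sklyar, G.M.: The analysis of exact controllability of neutral-type systems by the moment problem approach. SIAM J. Control Optim., \textbf{46(6)}, 2148--2181 (2007)

\bibitem{RSB}
Rabah, R., Sklyar, G.M., Barkhayev, P.Yu.: Exact null controllability, complete stabilizability and continuous final observability of neutral type systems. Int. J. Appl. Math. Comput. Sci., \textbf{27(3)}, 489--499 (2017). (Theorem~6 is Theorem~3.5 in arXiv:1607.01155.)

\bibitem{Radon}
Radon, J.: Zur mechanischen Kubatur. Monatsh. Math., \textbf{52}, 286--300 (1948)

\bibitem{VY}
Verduyn Lunel, S.M., Yakubovich, D.V.: A functional model approach to linear neutral functional-differential equations. Integral Equations Operator Theory, \textbf{27(3)}, 347--378 (1997)

\end{thebibliography}

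\end{document}
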